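# The optimal order of Newton-like iterations for fully implicit Runge-Kutta methods with 2×2 block solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Southworth, Krzysik and Pazner solve the stage equations of an $s$-stage fully implicit Runge-Kutta (IRK) method by Newton-like iterations, each costing $m=\lceil s/2\rceil$ real block solves of size at most $2\times2$. This paper determines how far such iterations can be improved for Gauss, Radau IIA and Lobatto IIIC methods with $s\ge3$. The stage Jacobians are assumed to lie within a small relative distance $\varepsilon$ of a dissipative operator; under a relative Lipschitz condition, $\varepsilon=O(\delta t)$. The smallest worst-case error attainable on the linearized equations with $n$ exact block solves is proven to be of order exactly $\varepsilon^{\lfloor (n-1)/(m-1)\rfloor}$, uniformly in stiffness. The lower bound covers every deterministic algorithm that uses such solves and any prescribed number of matrix-vector products. It holds already for linear ODEs whose matrix is symmetric negative definite and affine in time. The bound is attained by a new linearization with the same block sparsity as the existing ones. Its convergence factor is $O(\varepsilon^{m/(m-1)})$, which is $O(\varepsilon^2)$ for three and four stages. Every other consistent linearization with this sparsity and fixed weights is at best first order in $\varepsilon$.

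## 1 Introduction

### 1.1 The linearized stage equations

Apply an IRK method with matrix $A_0$, weights $\mathbf b_0$ and abscissae $c_1,\dots,c_s$ to a system $\mathbf u'=\mathcal N(\mathbf u,t)$ in $\mathbb R^N$, with any mass matrix absorbed into $\mathcal N$. Set $K=A_0^{-1}$, and let $\mathcal L_i$ be $\delta t$ times the Jacobian of $\mathcal N$ at stage $i$. A Newton step requires the solution of

$$\mathcal J\mathbf x=\mathbf f,\qquad \mathcal J:=K\otimes I-\operatorname{diag}(\mathcal L_1,\dots,\mathcal L_s). \tag{1}$$

It changes the value at the end of the time step by $\delta t\,\mathbf y$, where

$$\mathbf y:=(\mathbf b_0^TK\otimes I)\mathbf x. \tag{2}$$

Let $K=Q_0R_0Q_0^T$ be a real Schur decomposition. For the methods considered here, $R_0$ has $m=\lceil s/2\rceil$ diagonal blocks, of size at most two. If all $\mathcal L_i$ agree, (1) is block triangular in the Schur basis and costs $m$ block solves. Otherwise the blocks are in general fully coupled.

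Southworth, Krzysik and Pazner [1] developed preconditioners for the $2\times2$ blocks, and proposed three ways of truncating the coupled matrix to block triangular form. For $s=2$, the most accurate truncation discards nothing. For $s\ge3$ all three are approximations, and in the compressible flow tests of [1] the nonlinear iteration counts rise at exactly that point. This raises the question of how well (1) can be solved by any method built from $2\times2$ block solves.

### 1.2 Outline

Section 2 states the assumptions, including the parameter $\varepsilon$ that measures the variation of the Jacobian over a step. Throughout, $s\ge3$ and

$$\nu(n):=\left\lfloor\frac{n-1}{m-1}\right\rfloor .$$

Section 3 introduces a linearization that reduces the residual by $O(\varepsilon^{\nu(n)})$ in $n$ block solves (Theorem 1). Among consistent block triangular linearizations with fixed weights, it is the only one whose convergence factor is better than first order (Theorem 2).

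Section 4 contains the main result, Theorem 3. No deterministic algorithm using $n$ real block solves and a bounded number of products achieves a higher order. Section 5 describes the new iteration in a form suited to implementation. The longer proofs are in the appendix.

## 2 Background

### 2.1 Previous work

Decoupling the stages through the eigenvalues of $A_0$ goes back to Butcher [3] and Bickart [4]. It requires a single Jacobian for all stages, that is, a simplified Newton iteration. The convergence and stopping error of such iterations on stiff problems are studied in [5, 6, 7], and more recently by Jay and Sokratova [8]. The choice of the single Jacobian is considered in [9], and the recent stage-parallel solver [10] also uses one averaged Jacobian. Theorem 2 shows that no fixed average improves the order of convergence.

The closest work is [1], where the stage-dependent linearizations are compared experimentally. The optimality results in [1] and its companion [2] concern the shifts used to precondition one block. To our knowledge, neither a lower bound of the kind proven here nor a linearization of higher order at the same cost has been given before.

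Several tools below are classical. The new iteration is block Gauss-Seidel in a particular basis, and power laws relating Gauss-Seidel to Jacobi are familiar for cyclic matrices [11]. Identity (4) is the standard computation for Calogero-Moser matrix pairs [12]. The lower bound uses a resisting oracle [13] and the leaf-to-root recursion for resolvents on a tree [14]. Appendix A.2 uses a Newton polygon argument of the type applied to Bessel polynomials in [15].

### 2.2 Assumptions

Let $\lambda_a$ be the eigenvalues of $K$. Choose right and left eigenvectors $v_a,w_a$ with $w_a^Tv_a=1$, taking conjugate vectors for conjugate eigenvalues. Write

$$\pi_a=v_aw_a^T,\qquad D_{ab}=w_a^TDv_b\ \text{ for any } s\times s \text{ matrix } D,\qquad C=\operatorname{diag}(c_1,\dots,c_s).$$

**Assumption 1.** The abscissae lie in $[0,1]$, and:

1. the $\lambda_a$ are distinct, have positive real part, and at most one is real;
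2. $\mathbf b_0^Tv_a\ne0$ and $w_a^T\mathbf 1\ne0$ for all $a$;
3. $C_{ab}\neq0$ for all $a\ne b$.

The last condition says that time dependence couples every eigenvalue to every other.

**Lemma 1.** *All Gauss, Radau IIA and Lobatto IIIC methods with $s\ge3$ satisfy Assumption 1.*

*Proof.* The stability functions are the $(r,s)$ Padé approximants of $e^z$, with $r=s,s-1,s-2$ respectively. They are A-stable and have coprime numerator and denominator [16, §§IV.3–IV.5]. Hence $\operatorname{Re}\lambda_a>0$, and

$$\chi(z):=\det(K-zI)=\sum_{j=0}^s\binom sj\frac{(r+j)!}{r!}(-z)^{s-j}=\frac1{r!}\int_0^\infty e^{-t}t^r(t-z)^s\,dt. \tag{3}$$

On the real axis, $\chi$ is positive for even $s$ and strictly monotone for odd $s$, so it has at most one real zero. Its zeros are simple, since $\chi(0)\neq0$ and $z\chi''+(z-s-r)\chi'-s\chi=0$ (see also [8]). This proves item 1.

The stability function $1+z\mathbf b_0^TK(K-zI)^{-1}\mathbf 1$ has a pole at each $\lambda_a$. This gives item 2.

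For item 3, let $\mathbf c^j=C^j\mathbf 1$. For Gauss and Radau IIA, $K\mathbf c^j=j\mathbf c^{j-1}$ for $1\le j\le s$. Thus $KC-CK$ fixes $\mathbf c^1,\dots,\mathbf c^{s-1}$. For Lobatto IIIC the same relation holds for $1\le j\le s-1$, while $K\mathbf 1=e_1/b_1$ and $c_1=0$. Thus $KC-CK$ fixes $\mathbf c^0,\dots,\mathbf c^{s-2}$.

In each case $I-(KC-CK)$ has rank at most one. In the eigenbasis this reads $\delta_{ab}-(\lambda_a-\lambda_b)C_{ab}=\xi_a\zeta_b$ for some numbers $\xi_a,\zeta_b$. Taking $a=b$ gives $\xi_a\zeta_a=1$, and therefore

$$C_{ab}C_{ba}=-(\lambda_a-\lambda_b)^{-2}\ne0\qquad(a\neq b).\qquad\square \tag{4}$$

**Assumption 2.** There is a real matrix $\mathcal L_0$, with field of values in the closed left half plane, such that

$$\|(\mathcal L_i-\mathcal L_0)(I-\mathcal L_0)^{-1}\|\le\varepsilon,\qquad i=1,\dots,s.$$

No bound is placed on $\|\mathcal L_0\|$ or on $N$. For example, suppose the Jacobian $L(t)$ satisfies

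$$\|(L(t)-L(t_*))\mathbf v\|\le\Lambda|t-t_*|\,(\|\mathbf v\|+\|L(t_*)\mathbf v\|)$$

for some time $t_*$ in the step. Then Assumption 2 holds with $\mathcal L_0=\delta t\,L(t_*)$ and $\varepsilon=\Lambda\,\delta t(1+\delta t)$, because $(I-\mathcal L_0)^{-1}$ and $\mathcal L_0(I-\mathcal L_0)^{-1}$ are contractions.

Assumption 1 is in force from here on.

## 3 Nonlinear iterations

### 3.1 Block triangular linearizations

Call a matrix a *triangular linearization* if it has the form

$$\widetilde{\mathcal J}=K\otimes I-\sum_{l=1}^sT_l\otimes\mathcal L_l, \tag{5}$$

where the $T_l$ are fixed real matrices, each $Q_0^TT_lQ_0$ is block upper triangular with the partition of $R_0$, and $\sum_lT_l=I$. The last condition is consistency: it gives $\widetilde{\mathcal J}=\mathcal J$ when all $\mathcal L_l$ agree. Applying $\widetilde{\mathcal J}^{-1}$ takes $m$ block solves. For $D=\operatorname{diag}(d_l)$, write $T(D)=\sum_ld_lT_l$.

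The *convergence factor* is the spectral radius $\rho(I-\mathcal J\widetilde{\mathcal J}^{-1})$. For smooth $\mathcal N$, with Jacobians updated at each iterate, its value at the solution is the local convergence factor of the nonlinear iteration whenever it is below one [17, §10.1].

The four methods of [1] are triangular linearizations. For simplified Newton, Newton-like(1) and Newton-like(2), each $Q_0^TT_lQ_0$ is diagonal. For Newton-like(3),

$$T(D)=\sum_{i\le j}P_iDP_j,$$

where $P_j$ is the orthogonal projector onto the $j$th group of Schur vectors.

Now let $\Pi_j$ be the sum of the $\pi_a$ over the eigenvalues in the $j$th diagonal block of $R_0$. This is a real, generally oblique, projector. Define the *spectral linearization* $\widetilde{\mathcal J}_*$ by

$$T_*(D):=\sum_{i\le j}\Pi_iD\Pi_j. \tag{6}$$

The projectors $\Pi_1+\dots+\Pi_j$ and $P_1+\dots+P_j$ have the same range, and $T_*(D)$ leaves that range invariant. Also $T_*(I)=I$. So (6) is a triangular linearization.

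### 3.2 Convergence of the spectral linearization

Below, $\Pi_j$ also denotes $\Pi_j\otimes I$. A *block step* with index $j$ adds to the current iterate a correction $\mathbf d\in\operatorname{ran}\Pi_j$, chosen so that the new residual is annihilated by $\Pi_j$. This takes one real block solve. By (6), $\widetilde{\mathcal J}_*=\sum_{i\le j}\Pi_i\mathcal J\Pi_j$. One iteration with $\widetilde{\mathcal J}_*$ therefore consists of the block steps $j=m,m-1,\dots,1$.

Define two constants that depend only on the tableau:

$$\kappa=\sum_j\|\Pi_j\|,\qquad \Gamma=\kappa\sum_a\|\pi_a\|\Big(1+\frac{|1-\lambda_a|}{\operatorname{Re}\lambda_a}\Big).$$

**Theorem 1 (Convergence, independent of stiffness).** *Suppose Assumption 2 holds and $\theta:=\Gamma\varepsilon<1$. Then $\mathcal J$ and $\widetilde{\mathcal J}_*$ are invertible. After $n\geq1$ block steps in cyclic order, the residual of (1) satisfies*

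$$\|\mathbf r_n\|\le\kappa\,\theta^{\nu(n)}\|\mathbf r_0\|.$$

*In particular, $\rho(I-\mathcal J\widetilde{\mathcal J}_*^{-1})\le\theta^{m/(m-1)}$.*

*Proof.* Let $\mathcal J_0=K\otimes I-I\otimes\mathcal L_0$. Then

$$\mathcal J_0^{-1}=\sum_a\pi_a\otimes(\lambda_aI-\mathcal L_0)^{-1},\qquad \|(\lambda_aI-\mathcal L_0)^{-1}\|\le1/\operatorname{Re}\lambda_a .$$

Write $\mathcal J=(I-\mathcal B)\mathcal J_0$, with $\mathcal B=\operatorname{diag}(\mathcal L_i-\mathcal L_0)\mathcal J_0^{-1}$. Assumption 2 and the identity

$$(I-\mathcal L_0)(\lambda I-\mathcal L_0)^{-1}=I+(1-\lambda)(\lambda I-\mathcal L_0)^{-1}$$

give $\|\mathcal B\|\le\theta/\kappa$. The norm $|\mathbf r|:=\sum_j\|\Pi_j\mathbf r\|$ satisfies $\|\mathbf r\|\le|\mathbf r|\le\kappa\|\mathbf r\|$. Hence $|\mathcal B\mathbf r|\le\theta|\mathbf r|$, and $\mathcal J$ is invertible.

Consider step $t$, with index $j$, and put $\mathbf z=\mathcal J_0\mathbf d\in\operatorname{ran}\Pi_j$. The defining equation is $\mathbf z-\Pi_j\mathcal B\mathbf z=\Pi_j\mathbf r_{t-1}$. It has a unique solution, so $\widetilde{\mathcal J}_*$ is invertible. The new residual is

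$$\mathbf r_t=(I-\Pi_j)\mathbf r_{t-1}+\mathbf e_t,\qquad\mathbf e_t=(I-\Pi_j)\mathcal B\mathbf z .$$

With $\alpha_t=|\Pi_j\mathbf r_{t-1}|$,

$$|\mathbf e_t|=|\mathcal B\mathbf z|-|\Pi_j\mathcal B\mathbf z|\le\theta\big(|\mathbf z|-|\Pi_j\mathcal B\mathbf z|\big)\le\theta\alpha_t .$$

It follows that $|\mathbf r_t|\le|\mathbf r_{t-1}|-(1-\theta)\alpha_t$.

Take $p\ge1$ and $q=p+m-1$. Each component $\Pi_j\mathbf r$ is set to zero at one of the steps $p,\dots,q$. From then until step $q$ it changes only through the $\mathbf e_t$. Thus

$$|\mathbf r_q|\le\sum_{t=p+1}^q|\mathbf e_t|\le\theta\sum_{t=p+1}^q\alpha_t\le\frac{\theta}{1-\theta}\big(|\mathbf r_p|-|\mathbf r_q|\big),$$

that is, $|\mathbf r_q|\le\theta|\mathbf r_p|$. Since $|\mathbf r_t|$ is nonincreasing, $|\mathbf r_n|\le\theta^{\nu(n)}|\mathbf r_0|$. Taking $n=lm$ and $l$th roots as $l\to\infty$ gives the spectral radius bound. $\square$

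### 3.3 All other linearizations are at best first order

Let $N(D)=D-T(D)$ be the part of $D$ that a linearization discards, and let $N_*(D)=\sum_{i>j}\Pi_iD\Pi_j$.

**Theorem 2 (Uniqueness).** *Let $\widetilde{\mathcal J}$ be a triangular linearization other than (6). Then there are $z_1,z_2\le-1$ and $d_i\in[-1,1]$ such that the problems*

$$\mathcal L_i=\begin{bmatrix}z_1&\varepsilon d_i\\ \varepsilon d_i&z_2\end{bmatrix},$$

*which satisfy Assumption 2, have $\lim_{\varepsilon\downarrow0}\rho(I-\mathcal J\widetilde{\mathcal J}^{-1})/\varepsilon>0$. If $N(C)\ne N_*(C)$, one can take $d_i=c_i$.*

*Proof.* Let $\mathcal L_0=\operatorname{diag}(z_1,z_2)$ and $\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Consistency gives $\widetilde{\mathcal J}-\mathcal J=\varepsilon N(D)\otimes\Sigma$. Hence $(I-\mathcal J\widetilde{\mathcal J}^{-1})/\varepsilon$ tends to $\mathcal T=(N(D)\otimes\Sigma)\mathcal J_0^{-1}$, and

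$$\operatorname{tr}\mathcal T^2=2\sum_{a,b}\frac{N(D)_{ab}N(D)_{ba}}{(\lambda_a-z_1)(\lambda_b-z_2)}.$$

Fix $D$, and suppose that $\rho(\mathcal T)=0$ for all $z_1,z_2\le-1$. Uniqueness of partial fractions gives

$$N(D)_{ab}N(D)_{ba}=0\quad\text{for all }a,b. \tag{7}$$

In particular, $N(D)_{aa}=0$. If $\lambda_b=\bar\lambda_a$, the two factors in (7) are conjugate, so both vanish. If $a$ lies in an earlier block than $b$, triangularity gives $N(D)_{ba}=D_{ba}$, and (7) becomes $N(D)_{ab}D_{ba}=0$.

Recall that $C_{ba}\ne0$. If (7) holds for $D=C$, it follows that $N(C)=N_*(C)$. If (7) holds for every diagonal $D$, the linear form $D\mapsto N(D)_{ab}$ vanishes identically, because $D\mapsto D_{ba}$ does not. Then $N=N_*$. $\square$

**Corollary 1 (The existing linearizations).** *For Gauss, Radau IIA and Lobatto IIIC methods with $s\ge3$, the conclusion of Theorem 2 holds with $d_i=c_i$ for:*

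1. *simplified Newton with any fixed average of the $\mathcal L_i$, Newton-like(1), and Newton-like(2);*
2. *Newton-like(3), provided the real eigenvalue, if there is one, is ordered first or last in $R_0$.*

*Proof.* In case 1, $N(C)$ is symmetric, whereas $N_*(C)$ is nilpotent and nonzero. For case 2, see Appendix A.2. $\square$

## 4 Lower bound theory

Theorem 2 concerns only stationary iterations of the form (5). A general solver might use Krylov acceleration, vary its shifts, or apply many inexpensive corrections between solves. The following model allows all of this.

**Definition 1.** An *$(n,d)$-algorithm* is a deterministic procedure in exact arithmetic that is given $\mathbf f$ and $\varepsilon$, and returns an approximation $\tilde{\mathbf y}$ to the update (2). It accesses $\mathcal L_0,\dots,\mathcal L_s$ only through at most $d$ *products* $\mathbf v\mapsto\mathcal L_i\mathbf v$ and at most $n$ *block solves*

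$$\mathbf r\mapsto\Big(E\otimes I-\sum_{i=0}^sF_i\otimes\mathcal L_i\Big)^{-1}\mathbf r,\qquad E,F_i\in\mathbb R^{2\times2},\quad\mathbf r\in\mathbb R^{2N}.$$

All coefficients and vectors may depend arbitrarily on earlier answers. A singular solve returns nothing.

Block solves include backward Euler solves, solves with one complex shift, and the diagonal blocks of every matrix (5).

**Theorem 3 (Lower bound).** *There are $\gamma,\varepsilon_0>0$, depending only on the tableau, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $n\ge1$ and $d\ge0$. For every $(n,d)$-algorithm there is a problem satisfying Assumption 2 on which*

$$\|\mathbf y-\tilde{\mathbf y}\|\ge\gamma\,(\gamma\varepsilon)^{\nu(n)}\|\mathbf f\|.$$

*In this problem $\mathbf f=\mathbf 1\otimes\mathbf g\neq0$, and the $\mathcal L_i$ are symmetric, negative definite and affine in $c_i$.*

*Proof.* See Appendix A.1. $\square$

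The problem in Theorem 3 is the first step of a linear ODE $\mathbf u'=L(t)\mathbf u+\mathbf g$, $\mathbf u(0)=0$, so the bound applies to nonlinear solvers too. Its dimension and stiffness grow with $n$ and $d$, but $\gamma$ depends on neither.

The idea is as follows. The term of order $\varepsilon^{k-1}$ in $\mathcal J^{-1}$ contains products of $k$ resolvents $(\lambda_aI-\mathcal L_0)^{-1}$. By Assumption 1, every sequence of eigenvalues can occur. Any $m-1$ consecutive block solves supply at most $s-1$ poles, so they miss an eigenvalue. The missed eigenvalues form a sequence that the algorithm cannot reproduce.

**Corollary 2 (Optimal order).** *Let $e_n(\varepsilon)$ be the infimum, over all $d$ and all $(n,d)$-algorithms, of the worst value of $\|\mathbf y-\tilde{\mathbf y}\|/\|\mathbf f\|$ under Assumption 2. There is a constant $\Gamma'$, depending only on the tableau, such that for $n\ge1$ and $0<\varepsilon\le\min\{\varepsilon_0,1/(2\Gamma)\}$,*

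$$\gamma(\gamma\varepsilon)^{\nu(n)}\le e_n(\varepsilon)\le\Gamma'(\Gamma\varepsilon)^{\nu(n)}.$$

*For each integer $\nu\ge1$, a stiffness-independent error $O(\varepsilon^\nu)$ therefore takes exactly $\nu(m-1)+1$ block solves.*

*Proof.* The lower bound is Theorem 3. For the upper bound, apply Theorem 1 with zero initial guess, and use $\|\mathcal J^{-1}\|\le2\sum_a\|\pi_a\|/\operatorname{Re}\lambda_a$. $\square$

| Stages | 3–4 | 5–6 | 7–8 |
|---|---|---|---|
| Convergence factor, simplified Newton | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| Convergence factor, optimal | $\varepsilon^2$ | $\varepsilon^{3/2}$ | $\varepsilon^{4/3}$ |
| Solves for error $O(\varepsilon^\nu)$, simplified Newton | $2\nu$ | $3\nu$ | $4\nu$ |
| Solves for error $O(\varepsilon^\nu)$, optimal | $\nu+1$ | $2\nu+1$ | $3\nu+1$ |

*Table 1: Worst-case orders. Convergence factors are per $m$ block solves, and simplified Newton is counted in whole iterations.*

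**Remark 1 (Larger blocks).** Suppose real solves of an even size $\beta<s$ are allowed. Then Corollary 2 holds with $m=\lceil s/\beta\rceil$. For the upper bound, split the eigenvalues into $m$ conjugation-invariant groups of size at most $\beta$. For the lower bound, replace the block size 2 by $\beta$ throughout Appendix A.1, and note that $\beta(m-1)\le s-1$.

## 5 Algorithm description

The spectral linearization differs from Newton-like(3) only in its scalar weights.

**Algorithm 1.** For $l=1,\dots,s$, precompute the block upper triangular matrices

$$W_l=Q_0^T\Big(\sum_{i\le j}\Pi_ie_le_l^T\Pi_j\Big)Q_0 .$$

Then repeat until convergence:

1. Evaluate the negative stage residual $\mathbf f$ and the operators $\mathcal L_l$.
2. Solve $(R_0\otimes I-\sum_lW_l\otimes\mathcal L_l)\mathbf z=(Q_0^T\otimes I)\mathbf f$ by block backward substitution.
3. Add $(KQ_0\otimes I)\mathbf z$ to the stage derivatives.

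As an illustration, take three-stage Radau IIA with the real eigenvalue $\lambda_1\approx3.638$ ordered first. To three decimals, the $1\times1$ diagonal block is

$$\begin{aligned}\text{Newton-like(3):}&\quad\lambda_1I-(0.008\,\mathcal L_1+0.058\,\mathcal L_2+0.933\,\mathcal L_3),\\ \text{spectral:}&\quad\lambda_1I-(0.395\,\mathcal L_1+0.082\,\mathcal L_2+0.523\,\mathcal L_3).\end{aligned}$$

For a Jacobian that is affine in time, the first samples it at about $0.97\,\delta t$ and the second at about $0.64\,\delta t$.

**Remark 2 (Inner solves).** Each diagonal block is a relative $O(\varepsilon)$ perturbation of the corresponding block for $\mathcal L_0$, to which the preconditioning theory of [1] applies. The results here count exact block solves and do not count inner iterations.

## 6 Conclusions

For Gauss, Radau IIA and Lobatto IIIC methods with $s\ge3$ and slowly varying Jacobians, the exponent of the convergence factor can be raised from $1$ to $m/(m-1)$ without additional block solves. No deterministic algorithm based on real $2\times2$ solves and a bounded number of products can raise it further. The exponent doubles for three and four stages, and the possible gain tends to zero as $s$ grows.

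These are worst-case statements for small $\varepsilon$, with constants that depend on the tableau. The hard problem is posed on a weighted tree, so a particular PDE with more structure may allow a higher order. The performance of Algorithm 1 on large-scale problems has not been tested here.

## Appendix A: Proofs

### A.1 Proof of Theorem 3

Put $k=\nu(n)+1$, so that $n\le k(m-1)$, and put $M=2(n+d+1)+2s$.

**The problem.** Let $X=\{\xi_i=-2^i:0\le i\le M\}$. Give $X$ the probability measure $\mu$ with weights $\mu_i$ proportional to $2^{-i}$, so that $\mu_i\ge2^{-i-1}$. Let

$$H=\bigoplus_{j=1}^kL^2(X^j,\mu^{\otimes j}).$$

An element $h\in H$ has *levels* $h_j(z_1,\dots,z_j)$, and we set $h_0=h_{k+1}=0$. With $\mathbb E$ denoting integration over the last variable, define

$$(Zh)_j=z_jh_j,\qquad(Sh)_j=h_{j-1}+\mathbb Eh_{j+1},\qquad g=(1,0,\dots,0).$$

Then $Z\le-I$ is symmetric and $\|g\|=1$. The operator $S$ is the sum of a contraction and its adjoint, so it is symmetric with $\|S\|\le2$.

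Fix $\tau\in[0,1]$ different from every $C_{aa}$, and put $G=C-\tau I$. By Assumption 1, $G_{ab}\ne0$ for all $a,b$. Take

$$\mathcal L_0=Z,\qquad\mathcal L_i=Z+\varepsilon(c_i-\tau)S,\qquad\mathbf f=\mathbf 1\otimes g.$$

Assumption 2 holds because $\|(I-Z)^{-1}\|\le\frac12$. The $\mathcal L_i$ are negative definite for $\varepsilon<\frac12$.

**Step 1: Reduction to confined runs.** Call a run *confined* if its output, and every vector it submits, is a real linear combination of $g$ and earlier answers. Here a block solve submits two vectors and returns two. We show that it suffices to treat confined runs on $H$.

Let $H'=\mathbb R^{2n+d+1}$, and extend every $\mathcal L_i$ by $-I$ on $H'$. Run the given algorithm in dimension $N=\dim(H\oplus H')$ with $\mathbf f=\mathbf 1\otimes e_1$. During the run we construct an isometry $U:H\oplus H'\to\mathbb R^N$. At each moment, $U$ is defined on a subspace $Y\oplus Y'$ with $Y\subset H$ and $Y'\subset H'$. Initially $Y=\operatorname{span}\{g\}$, $Y'=0$ and $Ug=e_1$.

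Suppose a submitted vector, or the output, has a nonzero component orthogonal to $U(Y\oplus Y')$. Declare that component to be the image of a vector of the same length in $H'$ orthogonal to $Y'$, and enlarge $Y'$. This happens at most $2n+d+1$ times. Every such vector is then $U(h+h')$ with $h\in Y$ and $h'\in Y'$.

Answer each call in $H\oplus H'$. The $H'$ parts of the answer lie in $Y'$, since all operators are scalar on $H'$. Add the $H$ parts to $Y$, extend $U$ isometrically, and return the image of the answer. Singularity of a call does not depend on $U$, and singular calls can be ignored.

At the end, extend $U$ to all of $H\oplus H'$. Every answer is correct for the operators $U\mathcal L_iU^{-1}$. The $H$ parts form a confined run, whose error is at most that of the algorithm.

**Step 2: The exact solution.** By continuity, there are $\eta>0$ and a closed ball $\mathcal U$ of real matrices around $K$ on which the eigenvalues remain simple, the normalized eigenvectors can be chosen continuously, and

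$$\operatorname{Re}\lambda_a(K'),\quad|w_a(K')^TGv_b(K'')|,\quad|w_a(K')^T\mathbf 1|,\quad|\mathbf b_0^TKv_a(K')|\ \ge\ \eta \tag{8}$$

for all $a,b$ and all $K',K''\in\mathcal U$. The resolvents $(K'-zI)^{-1}$ are bounded uniformly for $K'\in\mathcal U$ and $z\le-1$.

Collect level $j$ of the $s$ stage vectors in $\mathbf x_j:X^j\to\mathbb R^s$. Then (1) reads

$$(K-z_jI)\mathbf x_j-\varepsilon G(\mathbf x_{j-1}+\mathbb E\mathbf x_{j+1})=\delta_{j1}\mathbf 1 .$$

Define $K_k=K$ and

$$K_j=K-\varepsilon^2G\,\mathbb E[(K_{j+1}-zI)^{-1}]\,G\qquad(j<k).$$

By downward induction, all $K_j$ lie in $\mathcal U$ when $\varepsilon\le\varepsilon_0$, for some $\varepsilon_0<\frac12$ depending only on the tableau. Eliminating levels $k,k-1,\dots,2$ shows that the last level of the update is

$$y_k=\varepsilon^{k-1}\,\mathbf b_0^TK(K_k-z_kI)^{-1}G\cdots G(K_1-z_1I)^{-1}\mathbf 1. \tag{9}$$

**Step 3: What a confined run can compute.** Number the calls $t=1,\dots,T$, where $T\le n+d$. A block solve has matrix $E\otimes I-F\otimes Z-F'\otimes S$, with real $2\times2$ matrices $E,F,F'$. The same elimination gives its solution $\mathbf h$ for a right-hand side $\mathbf r$:

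$$\begin{aligned}
D_k(z)&=E-zF,& D_j(z)&=E-zF-F'\,\mathbb E[D_{j+1}^{-1}]\,F',\\
\tilde{\mathbf r}_k&=\mathbf r_k,&\tilde{\mathbf r}_j&=\mathbf r_j+F'\,\mathbb E[D_{j+1}(z_{j+1})^{-1}\tilde{\mathbf r}_{j+1}],\\
&&\mathbf h_j&=D_j(z_j)^{-1}(\tilde{\mathbf r}_j+F'\mathbf h_{j-1}).
\end{aligned} \tag{10}$$

We may assume that every $D_j(z)$, $z\in X$, is invertible. To see this, freeze all scalar coefficients of the run and replace each $E$ by $E+\sigma I$. The matrices $D_j(z)$ are rational in $\sigma$ and equal $\sigma I+O(1)$ as $\sigma\to\infty$. They are therefore invertible for all but finitely many $\sigma$. The output is continuous at $\sigma=0$, and the bound proven below does not depend on $\sigma$.

If call $t$ is a solve, let $q_{t,j}=\det D_j$. This polynomial has degree at most two and no zero in $X$. If call $t$ is a product, or if $t=0$, let $q_{t,j}=1$. For $0\le r\le t$, define a space of functions of $z_j$ by

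$$\mathcal R_j(r,t)=\Big\{\frac{p}{q_{r,j}\cdots q_{t,j}}:\ \deg p\le2(t-r+1)\Big\}.$$

Define spaces of functions on $X^j$ by

$$V_0^t=\mathbb R,\qquad V_j^t=\sum_{r=0}^tV_{j-1}^r\otimes\mathcal R_j(r,t).$$

Since $1\in\mathcal R_j(t,t)$, the spaces $V_j^t$ increase with $t$. The definitions also give two closure properties:

- **(a)** Multiplication by an element of $\mathcal R_j(t,t)$ maps $V_j^{t-1}+V_{j-1}^t$ into $V_j^t$.
- **(b)** For any function $\psi$ on $X$, the map $h\mapsto\mathbb E[\psi(z_{j+1})h]$ takes $V_{j+1}^t$ into $V_j^t$.

We claim that every vector $h$ available after call $t$ has $h_j\in V_j^t$ for all $j$. This holds for $g$ at $t=0$. For a product, it follows from (a) and (b), since $1,z_j\in\mathcal R_j(t,t)$.

For a solve, (b) and downward induction in (10) put the entries of $\tilde{\mathbf r}_j$ in $V_j^{t-1}$. The entries of $D_j^{-1}$ lie in $\mathcal R_j(t,t)$ by Cramer's rule. Then (a) and upward induction put the entries of $\mathbf h_j$ in $V_j^t$. This proves the claim. In particular, $\tilde y_k\in V_k^T$.

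**Step 4: Detecting a missing pole.**

**Lemma 2.** *There is a constant $B$, depending only on the tableau, with the following property. Let $K'\in\mathcal U$, and let $q$ be a polynomial of degree at most $s-1$ with no zero in $X$. Then there are an index $a$ and a complex linear functional $\ell$ on $L^2(X,\mu)$ such that*

$$\|\ell\|\le B,\qquad\ell\big((K'-zI)^{-1}\big)=\pi_a(K'),\qquad\ell(p/q)=0\ \text{ whenever }\deg p\le M-s.$$

*Proof.* Write $\lambda_b$ for the eigenvalues of $K'$. Choose $a$ to maximize $|q(\lambda_a)|$. The maximum is nonzero because $\deg q<s$, so we may rescale to $q(\lambda_a)=1$. Let $\phi$ be the polynomial of degree $s-1$ with $\phi(\lambda_b)=\delta_{ab}$. Put

$$\omega(z)=\prod_{i=0}^M(1+2^{-i}z),\qquad\ell(h)=\omega(\lambda_a)\sum_{i=0}^M\frac{\phi(\xi_i)q(\xi_i)}{\omega'(\xi_i)}\,h(\xi_i).$$

For a polynomial $P$ of degree at most $M$, partial fractions give

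$$\frac{P(\lambda)}{\omega(\lambda)}=\sum_i\frac{P(\xi_i)}{\omega'(\xi_i)(\lambda-\xi_i)}. \tag{11}$$

Take $P=\phi q$, of degree at most $2s-2\le M$. This yields $\ell(1/(\lambda_b-z))=\delta_{ab}$, which is the second assertion. Next take $P=\phi p$, of degree at most $M-1$. Multiplying (11) by $\lambda$ and letting $\lambda\to\infty$ yields the third.

It remains to bound the norm. Both $\phi$ and $q$ have modulus at most one at the $s$ eigenvalues, which are bounded and separated uniformly on $\mathcal U$. Lagrange interpolation therefore gives $|\phi(\xi_i)q(\xi_i)|\le B_14^{(s-1)i}$, with $B_1$ depending only on $\mathcal U$. Also $|\omega(\lambda_a)|\le e^{2|\lambda_a|}$. Since $\prod_{r\ge1}(1-2^{-r})>\frac14$,

$$|\omega'(\xi_i)|=2^{-i}\prod_{r=1}^i(2^r-1)\prod_{r=1}^{M-i}(1-2^{-r})\ge\tfrac1{16}\,2^{i(i-1)/2}.$$

Using $\mu_i\ge2^{-i-1}$, we obtain

$$\|\ell\|^2\le256\,B_1^2\,e^{4|\lambda_a|}\sum_{i=0}^\infty2^{\,i+1+4(s-1)i-i(i-1)}.$$

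The series converges, so the right-hand side is bounded independently of $M$, $q$ and $K'$. $\square$

**Step 5: Conclusion.** Since $n\le k(m-1)$, we can choose $-1=t_0<t_1\le\dots\le t_k=T$ so that each window $t_{j-1}<t\le t_j$ contains at most $m-1$ solves. The polynomial

$$q_j=\prod_{t_{j-1}<t\le t_j}q_{t,j}$$

then has degree at most $2(m-1)\le s-1$. Apply Lemma 2 to $K_j$ and $q_j$, obtaining $a_j$ and $\ell_j$.

For $t_{j-1}<r\le t_j$, each element of $\mathcal R_j(r,t_j)$ has the form $p/q_j$ with $\deg p\le2(T+1)\le M-s$. So $\ell_j$ annihilates $\mathcal R_j(r,t_j)$.

It follows by induction on $j$ that $\ell_1\otimes\dots\otimes\ell_j$ annihilates $V_j^{t_j}$. Indeed, consider the summand $V_{j-1}^r\otimes\mathcal R_j(r,t_j)$. If $r>t_{j-1}$, which is always the case for $j=1$, then $\ell_j$ annihilates the second factor. Otherwise the first factor lies in $V_{j-1}^{t_{j-1}}$, and the induction hypothesis applies.

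Thus $\ell=\ell_1\otimes\dots\otimes\ell_k$ satisfies $\ell(\tilde y_k)=0$ and $\|\ell\|\le B^k$. On the other hand, (8) and (9) give

$$|\ell(y_k)|=\varepsilon^{k-1}\big|\mathbf b_0^TK\,\pi_{a_k}(K_k)\,G\cdots G\,\pi_{a_1}(K_1)\mathbf 1\big|\ge\varepsilon^{k-1}\eta^{k+1}.$$

Therefore

$$\|\mathbf y-\tilde{\mathbf y}\|\ge\frac{\eta^2}{B}\Big(\frac{\eta\,\varepsilon}{B}\Big)^{\nu(n)} .$$

Since $\|\mathbf f\|=\sqrt s$, the theorem holds with $\gamma=\min\{\eta/B,\ \eta^2/(B\sqrt s)\}$. $\square$

### A.2 Proof of Corollary 1, case 2

Suppose, for a contradiction, that

$$\Delta:=\sum_{i>j}P_iCP_j=\sum_{i>j}\Pi_iC\Pi_j .$$

We first show that $R_0$ must be block diagonal. Let $\mathcal S_j$ and $\mathcal E_j$ be the ranges of $\sum_{i>j}P_i$ and $\sum_{i>j}\Pi_i$, which have equal dimension. By the proof of Lemma 1, each block $\Pi_{j+1}C\Pi_j$ is a diagonally scaled Cauchy matrix in the eigenbasis, so it has full rank.

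- If the real eigenvalue is first or absent, these blocks are injective. Then $\mathcal S_j\subset\ker\Delta^{m-j}=\mathcal E_j$.
- If it is last, they are surjective. Then $\mathcal E_j=\operatorname{ran}\Delta^j\subset\mathcal S_j$.

In both cases every $\mathcal S_j=\mathcal E_j$ is invariant under $K$, so $R_0$ is block diagonal. For $a\ne b$, it follows that $v_a^Tv_b\ne0$ exactly when $\lambda_b=\bar\lambda_a$.

The polynomial $\prod_i(t-c_i)$ has rational coefficients, and $b_1=1/(s(s-1))$ for Lobatto IIIC. In the basis $\mathbf c^0,\dots,\mathbf c^{s-1}$, both $K$ and the bilinear form $v^Tw$ therefore have rational matrices. Hence the Galois group of $\chi$ preserves the relation $v_a^Tv_b\ne0$, and so it permutes the conjugate pairs. Its order then divides $2^{\lfloor s/2\rfloor}\lfloor s/2\rfloor!$.

Choose a prime $p$ with $2s/3<p\le s$. For $3\le s\le37$, one of $3,5,7,11,17,23,31$ works. For larger $s$, use Nagura's theorem that there is a prime between $x$ and $6x/5$ for $x\ge25$ [18]. This prime is odd and exceeds $s/2$, so it does not divide the order of the Galois group.

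By (3), the coefficients of $\chi(-z)$ are $\alpha_j=\binom sj(r+1)\cdots(r+j)$. Write $\operatorname{val}$ for the $p$-adic valuation. Note that $p$ divides $\binom sj$ exactly when $s-p<j<p$. There are three cases.

- **$p\le r$.** The only multiple of $p$ in $(r,r+s]$ is $2p$, and $s-p<2p-r\le p$. Thus $\operatorname{val}\alpha_j=0$ for $j\le s-p$, $\operatorname{val}\alpha_j\ge1$ for $j>s-p$, and $\operatorname{val}\alpha_s=1$.
- **$r<p=s$.** Here $\operatorname{val}\alpha_j\ge1$ for $j\ge1$, and $\operatorname{val}\alpha_p=1$.
- **$r+1=p=s-1$.** Here $\operatorname{val}\alpha_j\ge1$ for $j\ge1$, $\operatorname{val}\alpha_p=1$, and $\operatorname{val}\alpha_s=2$.

In each case the Newton polygon has an edge of slope $1/p$. Some root therefore has valuation $1/p$, and $p$ divides a ramification index of the splitting field. So $p$ divides the order of the Galois group, which is a contradiction. Hence $N(C)\ne N_*(C)$, and Theorem 2 applies. $\square$
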